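\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\esslim}{ess\,lim}
\newcommand{\bC}{\mathbb C}
\newcommand{\bT}{\mathbb T}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bN}{\mathbb N}
\newcommand{\bR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\ph}{\varphi}
\newcommand{\si}{\sigma}
\newcommand{\tht}{\theta}
\newcommand{\om}{\omega}
\newcommand{\Range}{\mathcal R}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
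\newtheorem{example}[theorem]{Example}

\begin{document}

\noindent
{\Large\bf Gaps in the essential range and uniform\\ convergence along F{\o}lner nets}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\footnotesize\noindent{\bf Abstract}
Truncate a convolution operator on $\bZ^k$ with a bounded real symbol to the sets of a
F{\o}lner net. If the essential range of the symbol is connected, then the ordered
eigenvalues are uniformly approximated by the quantile function of the symbol. We ask
whether connectedness is necessary. For symbols with one-sided limits along almost all
coordinate lines, in particular for symbols of bounded variation, it is necessary for every
F{\o}lner net in every dimension, because the eigenvalues fill all gaps. This follows from a
limit theorem of the Szeg\H{o} type on the jump set of the symbol. In general it is not
necessary: we construct a Riemann integrable symbol whose essential range has a small gap,
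and a F{\o}lner sequence in $\bZ$, such that no eigenvalue ever enters the gap and the
approximation is uniform. A gap that stays free of eigenvalues along a F{\o}lner net is at
most $1/\sqrt2$ times as long as the diameter of the essential range.\par}

\section{Introduction and main results}\label{sec:intro}

Two classical results govern the eigenvalues of large Hermitian Toeplitz matrices. By
Szeg\H{o}'s theorem, most of them stay near the essential range of the symbol. The theorem of
Hartman and Wintner \cite{HW} implies that the remaining ones suffice to fill every gap of
this range; see \cite[Chapter~5]{BS}. For symbols with jumps, these exceptional eigenvalues
have been counted \cite{LW} and located \cite{DIK}, and they serve as a standard example of
spectral pollution \cite{Boulton,LS}.

They also obstruct the approximation of individual eigenvalues by quantiles of the symbol.
Bogoya, B\"ottcher, Grudsky, and Maximenko \cite{BBGM} proved that this approximation is
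uniform if the essential range is connected, and showed that the hypothesis cannot be omitted.
Further results in this direction are in \cite{Barb,ZW}. In \cite{BBM}, Bogoya, B\"ottcher,
and Maximenko turned the argument into a general principle and applied it to Simonenko's
theorem \cite{Sim}, where the index sets run through a net of finite subsets of $\bZ^k$ of
arbitrary shape. This leads to the question we study here.
\emph{Is connectedness still necessary for such nets, or can the shape of the index sets keep
a gap open?}
The classical argument passes to a Toeplitz operator on a half-line, and a general net need
not have any half-line or half-space among its local limits. We are not aware of earlier work
on this question.

Let $\bT=\bR/2\pi\bZ$. Integrals over $\bT^k$ and its subsets refer to the normalized invariant
measure, and $|E|$ is the measure of $E$. By convention, $\bT^0$ is a point of measure one.
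For $a\in L^\infty(\bT^k)$ and a nonempty finite set $M\subset\bZ^k$, put
\[
a_x=\int_{\bT^k}a(\tht)e^{-ix\cdot\tht}\,d\tht,\qquad T_M(a)=(a_{x-y})_{x,y\in M}.
\]
If $a$ is real, we denote by $\Range(a)$ its essential range and by
\[
Q_a(p)=\inf\{v\in\bR\colon |\{a\le v\}|\ge p\},\qquad 0<p\le1,
\]
its quantile function. The values of $Q_a$ belong to $\Range(a)$. A \emph{gap} of $\Range(a)$ is
a bounded component of $\bR\setminus\Range(a)$. The eigenvalues $\la_j(T_M(a))$, numbered in
ascending order, lie in the convex hull $\conv\Range(a)$. We are interested in the error
\[
\eps_M(a)=\max_{1\le j\le\#M}\bigl|\la_j(T_M(a))-Q_a(j/\#M)\bigr|.
\]

A net $(M_\nu)$ of nonempty finite subsets of $\bZ^k$ is a \emph{F{\o}lner net} if
\begin{equation}\label{eq:folner}
\lim_\nu\frac{\#(M_\nu\triangle(M_\nu+y))}{\#M_\nu}=0\qquad\text{for every }y\in\bZ^k.
\end{equation}
This is a reformulation of Simonenko's condition, which requires all but a vanishing fraction
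of the points of $M_\nu$ to be far from the complement. For such nets, the principle of
\cite{BBM} gives $\eps_{M_\nu}(a)\to0$ whenever $\Range(a)$ is connected.

Szeg\H{o}'s theorem does not see the eigenvalues in a gap, since there are only $o(\#M_\nu)$ of
them. Our first result is a limit theorem that does. In it the trace is replaced by an average
over plane waves whose frequencies lie on the jump set.

\begin{theorem}\label{thm:jump}
Let $(M_\nu)$ be a F{\o}lner net in $\bZ^k$, let $G\subseteq\bT^{k-1}$ and $h\colon G\to\bR$ be
measurable, and let $a^{(1)},\dots,a^{(r)}\in L^\infty(\bT^k)$. Suppose that the limits
\[
a^{(q)}_\pm(\om)=\esslim_{s\to0\pm}a^{(q)}(h(\om)+s,\om)
\]
exist for almost all $\om\in G$, and put
$a^{(q)}(\om;t)=(1-t)a^{(q)}_-(\om)+ta^{(q)}_+(\om)$. Let $e_{\nu,\om}\in\ell^2(M_\nu)$ be the
unit vector with the entries $(\#M_\nu)^{-1/2}e^{-ix\cdot(h(\om),\om)}$. Then
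\[
\lim_\nu\int_G\bigl\langle T_{M_\nu}(a^{(1)})\cdots T_{M_\nu}(a^{(r)})e_{\nu,\om},
e_{\nu,\om}\bigr\rangle\,d\om=\int_G\int_0^1\prod_{q=1}^r a^{(q)}(\om;t)\,dt\,d\om .
\]
\end{theorem}

For $k=1$ and a real symbol $a$ with a jump, the spectral measure of $T_{M_\nu}(a)$ with respect
to the plane wave at the jump thus converges weakly to the uniform distribution between $a_-$
and $a_+$, whatever the net is. For $k\ge2$, the jump set may be any measurable graph. The proof
uses the commutator of the Hilbert transform with the position operator, a device familiar from
the spectral theory of singular integral operators \cite{KP,Ros}.

We say that $a\in L^\infty(\bT^k)$ is \emph{regulated along lines} if, for each of the $k$
coordinate directions, the restriction of $a$ to almost every circle of this direction has
essential one-sided limits at every point. These functions form an algebra. It contains
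$C(\bT^k)$, the piecewise continuous functions if $k=1$, and all bounded functions of bounded
variation \cite[Section~5.10]{EG}. For them the shape of the index sets makes no difference.

\begin{theorem}\label{thm:fill}
Let $a\in L^\infty(\bT^k)$ be real and regulated along lines, and let $(M_\nu)$ be a F{\o}lner net
in $\bZ^k$. Then the spectra of $T_{M_\nu}(a)$ converge to $\conv\Range(a)$ in the Hausdorff
metric. If $\Range(a)$ has a gap of length $\gamma$, then
$\liminf_\nu\eps_{M_\nu}(a)\ge\gamma/2$. Thus $\eps_{M_\nu}(a)\to0$ if and only if $\Range(a)$ is
connected.
\end{theorem}

So the gaps are filled if the symbol is arbitrary and the sets are intervals, and also if the
F{\o}lner net is arbitrary and the symbol is regulated along lines. The common generalization of
these two statements is false, even for $k=1$. For $\de>0$, consider
\begin{equation}\label{eq:model}
a^\circ(\ph)=(\de+|\sin\ph|)\sgn\cos\ph .
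\end{equation}
Its essential range is $[-1-\de,-\de]\cup[\de,1+\de]$, and
\begin{equation}\label{eq:Qmodel}
Q_{a^\circ}(p)=\begin{cases}-\de-\cos\pi p,&0<p\le1/2,\\ \phantom{-}\de-\cos\pi p,&1/2<p\le1.\end{cases}
\end{equation}
We change the sign of $a^\circ$ on a small set without changing its distribution.

\begin{theorem}\label{thm:open}
Let $0<\eta\le\de\le10^{-5}$. There exist a real Riemann integrable function $a$ on $\bT$ and a
F{\o}lner sequence $M_1\subset M_2\subset\cdots$ with union $\bZ$ such that the following hold.

{\rm(a)} $a=a^\circ$ outside the $\eta$-neighborhood of $\pm\pi/2$, $|a|=|a^\circ|$ almost
everywhere, and $Q_a=Q_{a^\circ}$. In particular, $(-\de,\de)$ is a gap of $\Range(a)$.

{\rm(b)} For every $m$, all eigenvalues of $T_{M_m}(a)$ belong to $\Range(a)$.

{\rm(c)} $\eps_{M_m}(a)\to0$ as $m\to\infty$.

\noindent
Given any function $\rho\colon\bN\to\bR$ tending to infinity, one can choose $a$ and $(M_m)$ so
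that $M_m$ is a union of at most $\rho(\#M_m)$ intervals of integers.
\end{theorem}

The last assertion is best possible: if the number of intervals remains bounded, then the gaps
are filled for every real $a\in L^\infty(\bT)$ (Proposition~\ref{prop:few}). Our final result
shows that a part of the Hartman--Wintner phenomenon survives for all symbols and all F{\o}lner
nets.

\begin{theorem}\label{thm:width}
Let $a\in L^\infty(\bT^k)$ be real and let $(M_\nu)$ be a F{\o}lner net in $\bZ^k$. Suppose that
the interval $(\alpha,\beta)\subseteq\conv\Range(a)$ contains no eigenvalue of $T_{M_\nu}(a)$ for a
cofinal set of indices $\nu$. Then
\begin{equation}\label{eq:width}
\beta-\alpha\le\frac{\max\Range(a)-\min\Range(a)}{\sqrt2}.
\end{equation}
In particular, if $\eps_{M_\nu}(a)\to0$, then every gap $(\alpha,\beta)$ of $\Range(a)$ satisfies
\eqref{eq:width}.
\end{theorem}

We have not optimized the number $10^{-5}$, and we do not know the best constant in
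\eqref{eq:width}. Theorem~\ref{thm:open} shows that it is positive.

The paper is organized as follows. Section~\ref{sec:tools} collects three known tools, and
Section~\ref{sec:combs} contains the construction behind Theorem~\ref{thm:open}. The four
theorems are proved in Section~\ref{sec:proofs}. Section~\ref{sec:appl} treats singular values of
sums of products and unions of boundedly many intervals, and ends with some examples.

\section{F{\o}lner nets and the Hilbert transform}\label{sec:tools}

We identify $u\in\ell^2(\bZ^k)$ with the function $\sum_xu_xe^{ix\cdot\tht}$ in $L^2(\bT^k)$. The
Laurent operator $L(a)=(a_{x-y})_{x,y\in\bZ^k}$ is then multiplication by $a$, and $T_M(a)$ is the
restriction of $P_ML(a)P_M$ to $\ell^2(M)$, where $P_M$ is the coordinate projection. By
$\|\cdot\|_p$ we denote the Schatten norms of operators. When a F{\o}lner net is fixed, we write
$M=M_\nu$ and $N=\#M_\nu$, and the symbol $o$ refers to the limit in $\nu$. Note that
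\eqref{eq:folner} forces $N\to\infty$.

The following form of Szeg\H{o}'s theorem is well known; see \cite{Bedos,Lledo}.

\begin{proposition}\label{prop:szego}
For every F{\o}lner net and arbitrary symbols in $L^\infty(\bT^k)$, the following are true.

{\rm(a)} $\|[L(b),P_M]\|_2=o(\sqrt N)$.

{\rm(b)} $\tr\bigl(T_M(b^{(1)})\cdots T_M(b^{(r)})\bigr)=N\int b^{(1)}\cdots b^{(r)}+o(N)$.

{\rm(c)} If $a$ is real and $f\in C(\bR)$, then $\|f(T_M(a))-T_M(f\circ a)\|_2=o(\sqrt N)$ and
$\tr f(T_M(a))=N\int f\circ a+o(N)$.
\end{proposition}

\begin{proof}
We have $\|[L(b),P_M]\|_2^2=\sum_y|b_y|^2\,\#(M\triangle(M+y))$. Each of these cardinalities is
$o(N)$ and at most $2N$, and $\sum|b_y|^2<\infty$. This gives (a). Since
$T_M(b)T_M(c)-T_M(bc)=P_M[L(b),P_M]L(c)P_M$, the product in (b) differs from
$T_M(b^{(1)}\cdots b^{(r)})$ by a matrix $A$ with $\|A\|_2=o(\sqrt N)$. Now (b) follows from
$|\tr A|\le\sqrt N\|A\|_2$, and (c) follows by approximating $f$ by polynomials.
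\end{proof}

Next comes Theorem~1.2 of \cite{BBM}, in the version for nets noted in Section~4 of that paper.

\begin{proposition}\label{prop:BBM}
Let $b\in L^\infty(\bT^k)$ be real with $\Range(b)$ connected. Consider a net of tuples
$\alpha_1\le\dots\le\alpha_d$ of points of $\Range(b)$ such that $d\to\infty$ and
$d^{-1}\sum_jf(\alpha_j)\to\int f\circ b$ for every $f\in C(\bR)$. Then
$\max_j|\alpha_j-Q_b(j/d)|\to0$.
\end{proposition}

For a sequence $W=(W_n)_{n\in\bZ}$ of operators on a Hilbert space, put
\[
\tn{W}_p=\Bigl(\sum_n\|W_n\|_p^p\Bigr)^{1/p},\qquad (HW)_n=\sum_{m\ne n}\frac{W_m}{n-m}.
\]
The function $\psi(s)=1-s/(2\pi)$, $0<s<2\pi$, extended periodically, jumps from $0$ to $1$ at
$s=0$. Its Fourier coefficients are $\psi_0=1/2$ and $\psi_n=1/(2\pi in)$ for $n\ne0$. Hence
\begin{equation}\label{eq:psiH}
L(\psi)=\frac12I+\frac1{2\pi i}H,
\end{equation}
and $\tn{HW}_2\le\pi\tn{W}_2$. The next estimate is a special case of the boundedness of the
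Hilbert transform with values in Schatten classes (see \cite{BGM}). Cotlar's method \cite{Cotlar}
gives a short proof.

\begin{proposition}\label{prop:cotlar}
If $W$ is a finitely supported sequence of Hilbert--Schmidt operators, then
$\tn{HW}_4\le3\pi\tn{W}_4$ and $\tn{L(\psi)W}_4\le2\tn{W}_4$.
\end{proposition}

\begin{proof}
Let $(JW)_n=\sum_{m\ne n}W_m/(n-m)^2$. For distinct $l,m,n$,
\[
\frac1{(n-l)(n-m)}=\frac1{(n-l)(l-m)}+\frac1{(n-m)(m-l)}.
\]
Multiplying by $W_l^*W_m$, summing, and adding the terms with $l=m$, we obtain
\[
(HW)^*(HW)=H\bigl(W^*(HW)+(HW)^*W\bigr)+(JW)^*W+W^*(JW)+J(W^*W),
\]
where products and adjoints are taken termwise. The operator $J$ has norm at most $\pi^2/3$ with
respect to every $\tn{\cdot}_p$, $p\ge1$. Taking $\tn{\cdot}_2$ and using H\"older's inequality, we
see that the finite numbers $x=\tn{HW}_4$ and $y=\tn{W}_4$ satisfy $x^2\le2\pi xy+\pi^2y^2$. Thus
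$x\le3\pi y$. The second estimate follows from \eqref{eq:psiH}.
\end{proof}

\section{Sign functions and combs}\label{sec:combs}

In this section $k=1$, intervals of indices consist of integers, and $T_n(b)=T_{[0,n)}(b)$. A
\emph{sign function} is a measurable function $S\colon\bT\to\{-1,1\}$. We call it a \emph{step sign
function} if it has finitely many discontinuities. If $S$ is not constant almost everywhere, then
$T_n(S)$ has eigenvalues close to zero for large $n$. We look for an $S$ which nevertheless
satisfies
\begin{equation}\label{eq:rect}
\|T_n(S)v\|>\tfrac16\|v\|\quad\text{for all }v\ne0\text{ supported in }[\ell,n-\ell),
\end{equation}
for infinitely many pairs $(\ell,n)$ with $\ell$ much smaller than $n$. The idea is to modify $S$
near its jumps so that $T_n(S)$ acts on these vectors almost like a circulant. It is known that a
finite Toeplitz matrix has a symbol whose norm is comparable to that of the matrix \cite{BT}. We
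need a localized version of this fact for circulants.

\begin{proposition}\label{prop:step}
Let $S$ be a step sign function and let $O\subseteq\bT$ be an open set containing its
discontinuities. There is an $\ell\in\bN$ such that, for every sufficiently large $n$, some step
sign function $S'$ coincides with $S$ outside a compact subset of $O$ and satisfies
\eqref{eq:rect}.
\end{proposition}

\begin{proof}
Choose a finite union $O'$ of open arcs that contains the discontinuities and whose closure lies
in $O$. Let $\chi\colon\bT\to[0,1]$ be smooth, supported in $O'$, and equal to $1$ near the
discontinuities. Put $f=(1-\chi)S$ and $g=\chi S/5$. Then $f$ is smooth and $|f+g|\ge1/5$.

Let $\tht_m=2\pi m/n$, and denote by $C_n(b)$ the circulant with the entries
$n^{-1}\sum_{m=0}^{n-1}b(\tht_m)e^{-i(x-y)\tht_m}$, $x,y\in[0,n)$. It is a normal matrix with the
eigenvalues $b(\tht_m)$, so
\begin{equation}\label{eq:circ}
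\|C_n(f+g)v\|\ge\tfrac15\|v\|.
\end{equation}
If $v$ is supported in $[\ell,n-\ell)$ and $|j|\le\ell$, then $T_n(e^{ij\tht})v=C_n(e^{ij\tht})v$.
Consequently, for such $v$,
\begin{equation}\label{eq:smooth}
\|T_n(f)v-C_n(f)v\|\le2\sum_{|j|>\ell}|f_j|\,\|v\|\le\tfrac1{100}\|v\|,
\end{equation}
provided that $\ell$ is large enough. We fix such an $\ell$. It does not depend on $n$.

Let $F_n(\tht)=\sum_{|j|<n}(1-|j|/n)e^{ij\tht}\ge0$ be the Fej\'er kernel and $K_n=2F_{2n}-F_n$ the
de la Vall\'ee Poussin kernel. Put
\[
\widetilde g(\tht)=\frac1n\sum_{m=0}^{n-1}g(\tht_m)K_n(\tht-\tht_m).
\]
The Fourier coefficients of $K_n$ with indices $|j|\le n$ are equal to $1$, and therefore
$T_n(\widetilde g)=C_n(g)$. Moreover,
\[
\frac1n\sum_m|K_n(\tht-\tht_m)|\le\frac1n\sum_m(2F_{2n}+F_n)(\tht-\tht_m)=3+2\cos n\tht\le5,
\]
and $K_n\to0$ uniformly outside every neighborhood of $0$. Since $|g|=\chi/5$ is continuous, it
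follows that $|\widetilde g|\le\chi+o(1)$ uniformly on $\bT$ as $n\to\infty$. Hence the real
function $f+\widetilde g$ has modulus at most $1+o(1)$, and it equals $S+o(1)$ outside $O'$. For
every large $n$ we thus find a measurable $b\colon\bT\to[-1,1]$ with $b=S$ outside $O'$ and
$\|b-f-\widetilde g\|_\infty\le1/100$.

Fix such an $n$ and divide $O'$ into finitely many short arcs. On each of them let $S'$ be $1$ on a
subarc and $-1$ on the rest, so that $S'$ and $b$ have the same integral over the arc. Put $S'=S$
outside $O'$. As the mesh tends to zero, each Fourier coefficient of $S'$ tends to that of $b$. So
we can achieve $\|T_n(S')-T_n(b)\|\le1/100$. Together with \eqref{eq:circ} and \eqref{eq:smooth},
this proves \eqref{eq:rect} for $S'$, because $1/5-3/100>1/6$.
\end{proof}

\begin{proposition}\label{prop:sign}
Let $0<\eta<1$. There exist an almost everywhere continuous sign function $S$ with
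\begin{equation}\label{eq:Sout}
S(\tht)=\sgn\tht\qquad\text{for }\eta\le|\tht|\le\pi-\eta,
\end{equation}
and integers $\ell_m,n_m$ $(m\ge1)$ such that \eqref{eq:rect} holds for all pairs $(\ell_m,n_m)$.
The integers are chosen in the order $\ell_1,n_1,\ell_2,n_2,\dots$, and each $n_m$ may be taken as
large as we please.
\end{proposition}

\begin{proof}
Start with $S_0(\tht)=\sgn\sin\tht$, redefined as $1$ at $0$ and $\pi$, and with the open
$\eta/2$-neighborhood $O_1$ of these two points. Given a step sign function $S_{m-1}$ and an open
set $O_m$ containing its discontinuities, Proposition~\ref{prop:step} yields $\ell_m$, $n_m$, and a
step sign function $S_m$ whose discontinuities again lie in $O_m$. Cover them by a finite union
$O_{m+1}\subseteq O_m$ of open arcs with $|O_{m+1}|\le1/m$. Changing the sign of $S_m$ on a part of
$O_{m+1}$ changes $T_{n_m}(S_m)$ by at most $2n_m|O_{m+1}|$ in norm. As \eqref{eq:rect} is a strict
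inequality on a finite-dimensional space, we can take $O_{m+1}$ so small that all such changes
preserve \eqref{eq:rect} for $(\ell_m,n_m)$.

Outside the closure of $O_{m+1}$, the functions $S_m,S_{m+1},\dots$ coincide and are continuous.
The intersection of these closures is a null set. Put $S=1$ on it and $S=\lim S_m$ elsewhere. This
function has the required properties.
\end{proof}

It remains to deal with the two end zones of $[0,n)$. There we delete half of the indices, which
gives an interval with a comb attached to each end:
\begin{equation}\label{eq:comb}
A=[\ell,n-\ell-1)\cup\{x\in[0,n)\colon x\equiv0\text{ or }1\ (\mathrm{mod}\ 4)\}.
\end{equation}

\begin{proposition}\label{prop:comb}
Let $0<\eta\le\de\le10^{-5}$ and $n>2\ell+1$, and let $S$ be a sign function satisfying
\eqref{eq:rect} and \eqref{eq:Sout}. For $\tht\in(-\pi,\pi]$, put
\[
\kappa(\tht)=\begin{cases}1,&|\tht|\le\pi-\eta,\\ S(\tht)\sgn\tht,&|\tht|>\pi-\eta,\end{cases}
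\qquad
\si(\tht)=\kappa(\tht)e^{i\tht/2}\Bigl(\de+\Bigl|\sin\frac\tht2\Bigr|\Bigr).
\]
Then $\|T_A(\si)u\|\ge\de\|u\|$ for all $u\in\ell^2(A)$.
\end{proposition}

\begin{proof}
First step. On $(-\pi,\pi]$ we introduce the functions
\[
s=\Bigl|\sin\frac\tht2\Bigr|,\quad c=\cos\frac\tht2,\quad\zeta=\frac{1-e^{i\tht}}2,\quad
\Delta=1-e^{2i\tht},\quad\tau=\si-\de,\quad\tau'=i\zeta S.
\]
Then $|\zeta|=s$, $|\Delta|=4sc$, and $\tau'=se^{i\tht/2}S\sgn\tht$. We claim that
\begin{equation}\label{eq:pointwise}
\re\tau\ge2s^2c^2-4\de s^2,\qquad|\tau-\tau'|\le3\de s+4sc.
\end{equation}
Where $\kappa=1$, we have $\re\tau=sc-\de(1-c)\ge sc-\de s^2$. Where $\kappa=-1$, we have $c\le\de/2$
and $s^2\ge3/4$, whence
\[
\re\tau=sc-(2sc+\de c+\de)\ge sc-3\de\ge sc-4\de s^2.
\]
Since $0\le sc\le1/2$, the first inequality follows. For the second, write
\[
\tau-\tau'=\de(\kappa e^{i\tht/2}-1)+se^{i\tht/2}(\kappa-S\sgn\tht).
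\]
The number $|\kappa e^{i\tht/2}-1|$ is at most $\sqrt2s$ where $\kappa=1$ and at most $2\le3s$ where
$\kappa=-1$. The second summand vanishes unless $|\tht|<\eta$, and there its modulus is at most
$2s\le4sc$.

Second step. Let $u\in\ell^2(A)$, and put
\[
X=\|su\|,\qquad Y=\|P_A(\tau u)\|,\qquad D=\|scu\|=\tfrac14\|\Delta u\|.
\]
Note that $(\Delta u)_x=u_x-u_{x-2}$. Write $u=u'+u''$, where $u'$ is the part of $u$ supported in
$[\ell,n-\ell-1)$. If $x\in A$ and $x<\ell$, then $x-2\notin A$ and $u_x=(\Delta u)_x$. If $x\in A$
and $x\ge n-\ell-1$, then $x+2\notin A$ and $u_x=-(\Delta u)_{x+2}$. Thus $\|u''\|\le4D$. The vector
$\zeta u'$ is supported in $[\ell,n-\ell)$. With $w=\tau'u$, we therefore get from \eqref{eq:rect}
\[
X\le\|\zeta u'\|+4D\le6\|P_{[0,n)}(\tau'u')\|+4D\le6\|P_{[0,n)}w\|+28D.
\]
If $x\in[0,n)\setminus A$, then $x-2\in A$ and $w_x=w_{x-2}+(\Delta w)_x$. Using this,
$\|\Delta w\|\le4D$, and \eqref{eq:pointwise}, we obtain
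\[
\|P_{[0,n)}w\|\le2\|P_Aw\|+\|\Delta w\|\le2(Y+3\de X+4D)+4D.
\]
Altogether, $X\le12Y+36\de X+100D$. Hence $X\le13Y+101D$, and
\begin{equation}\label{eq:apriori}
X^2\le338\,Y^2+20402\,D^2.
\end{equation}

Third step. Since $T_A(\si)u=\de u+P_A(\tau u)$, the first inequality in \eqref{eq:pointwise} gives
\[
\|T_A(\si)u\|^2-\de^2\|u\|^2=Y^2+2\de\re\langle\tau u,u\rangle\ge Y^2+4\de D^2-8\de^2X^2.
\]
By \eqref{eq:apriori}, the right-hand side is at least
$(1-2704\de^2)Y^2+4\de(1-40804\de)D^2$, which is nonnegative.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
The functions $a^{(q)}_\pm$ are measurable, being limits of averages. We extend them and $h$ by zero
to all of $\bT^{k-1}$.

First step. We straighten the jump set. Write $\ell^2(\bZ^k)=\ell^2(\bZ;K)$ with
$K=\ell^2(\bZ^{k-1})$, so that operators become block matrices indexed by $\bZ$. For
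$g\in L^\infty(\bT^{k-1})$, let $R_g$ be the Laurent operator on $K$ with the symbol $g$. Functions
of $s$ alone or of $\om$ alone are also regarded as functions of $(s,\om)\in\bT^k$. Thus
$L(g)=\diag(R_g)$. The unitary operator $U=\diag(R_{\exp(-inh)})_{n\in\bZ}$ satisfies
\[
U^*L(b)U=L(b^h),\qquad b^h(s,\om)=b(s+h(\om),\om).
\]
The map $b\mapsto b^h$ is an automorphism of $L^\infty(\bT^k)$ that preserves integrals. Hence
parts (a) and (b) of Proposition~\ref{prop:szego} remain true with $P_M$ replaced by
$P=U^*P_MU$ and $T_M(b)$ replaced by $PL(b)P$. We have $P=\diag(P_n)$, where the $P_n$ are
orthogonal projections on $K$ whose ranks sum to $N$.

Define $V\colon K\to\ell^2(\bZ;K)$ by $V\xi=(P_n\xi)_{n\in\bZ}$. We identify an operator
$W\colon K\to\ell^2(\bZ;K)$ with the sequence of its blocks, so that $\|W\|_2=\tn{W}_2$. Then
\begin{equation}\label{eq:V}
\tn{V}_4^4=N,\qquad\|VR_g\|_2^2=\tr\bigl(PL(|g|^2)\bigr)=N\int|g|^2.
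\end{equation}
The $(x,y)$ entry of $UVR_{1_G}V^*U^*$ equals $\int_Ge^{-i(x-y)\cdot(h(\om),\om)}d\om$ for $x,y\in M$
and vanishes otherwise. Therefore, for every operator $B=P_MBP_M$,
\begin{equation}\label{eq:average}
\int_G\langle Be_{\nu,\om},e_{\nu,\om}\rangle\,d\om=\frac1N\tr\bigl(V^*U^*BUVR_{1_G}\bigr).
\end{equation}

Second step. Put $\Psi=PL(\psi)P$ with $\psi=\psi(s)$, and let $W^{(j)}=\Psi^jV$ for $j\ge0$. From
\eqref{eq:V}, Proposition~\ref{prop:cotlar}, and $\|\Psi\|\le1$ we get
\begin{equation}\label{eq:W}
\tn{W^{(j)}}_4\le2^jN^{1/4},\qquad\|W^{(j)}R_g\|_2^2\le N\int|g|^2.
\end{equation}
Write $W\approx W'$ if $\|W-W'\|_2=o(\sqrt N)$. We claim that, for fixed $j$ and $g$,
\begin{equation}\label{eq:intertwine}
L(e^{is})W^{(j)}\approx W^{(j)},\qquad L(g)W^{(j)}\approx W^{(j)}R_g.
\end{equation}
Let $(b,R)$ stand for $(e^{is},I)$ or $(g,R_g)$. The commutator $[L(b),P]$ is concentrated on one
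block diagonal. Its block in column $n$ is $D_n=P_n-P_{n+1}$ or $D_n=[R_g,P_n]$, respectively. The
$D_n$ are uniformly bounded and $\sum\|D_n\|_2^2=o(N)$, so that also $\sum\|D_n\|_4^4=o(N)$. The
blocks of $L(b)V-VR$ are just the $D_n$, which proves \eqref{eq:intertwine} for $j=0$. If it holds
for some $j$, put $Z=L(\psi)W^{(j)}$. Then
\[
L(b)W^{(j+1)}-W^{(j+1)}R=[L(b),P]Z+PL(\psi)\bigl(L(b)W^{(j)}-W^{(j)}R\bigr).
\]
The last term is $\approx0$ by assumption. Since $\tn{Z}_4\le2^{j+1}N^{1/4}$, we also have
\[
\|[L(b),P]Z\|_2^2=\sum_n\|D_nZ_n\|_2^2\le\Bigl(\sum_n\|D_n\|_4^4\Bigr)^{1/2}\tn{Z}_4^2=o(N).
\]
This proves \eqref{eq:intertwine} for all $j$.

Third step. Let $c\in L^\infty(\bT^k)$ and suppose that $\esslim_{s\to0}c(s,\om)=0$ for almost all
$\om$. Then
\begin{equation}\label{eq:vanish}
L(c)W^{(j)}\approx0.
\end{equation}
Indeed, given $\eps>0$, there are an $s_0>0$ and a set $F\subseteq\bT^{k-1}$ with $|F|\le\eps$ such
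that $|c|^2\le\eps$ for almost all $(s,\om)$ with $|s|<s_0$ and $\om\notin F$. Thus, with some
constant $C$,
\[
|c|^2\le\eps+C|e^{is}-1|^2+\|c\|_\infty^21_F(\om)
\]
almost everywhere. By \eqref{eq:W} and \eqref{eq:intertwine}, this gives
$\|L(c)W^{(j)}\|_2^2\le(1+\|c\|_\infty^2)\eps N+o(N)$, and \eqref{eq:vanish} follows.

Now let $a$ be one of the $a^{(q)}$, let $d=a_+-a_-$, and let $g$ vanish outside $G$. Then
\eqref{eq:vanish} applies to $c=(a^h-a_--d\psi)g$. Together with \eqref{eq:intertwine}, it yields
\begin{align*}
PL(a^h)P\,W^{(j)}R_g&\approx PL(a^hg)W^{(j)}\approx PL(a_-g)W^{(j)}+PL(\psi)L(dg)W^{(j)}\\
&\approx W^{(j)}R_{a_-g}+W^{(j+1)}R_{dg}.
\end{align*}
In other words, if $W^{(j)}R_g$ is encoded by the monomial $g(\om)t^j$, then $PL(a^h)P$ acts, up to
$\approx$, as multiplication by $a(\om;t)$. For $B=T_M(a^{(1)})\cdots T_M(a^{(r)})$ we obtain
\begin{equation}\label{eq:encode}
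U^*BU\,VR_{1_G}\approx\sum_{j=0}^rW^{(j)}R_{g_j},\qquad\text{where}\quad
\sum_{j=0}^rg_j(\om)t^j=1_G(\om)\prod_{q=1}^ra^{(q)}(\om;t).
\end{equation}

Fourth step. In view of \eqref{eq:average}, \eqref{eq:encode}, and $\|V\|_2=\sqrt N$, it remains to
show that
\begin{equation}\label{eq:moment}
\tr\bigl(V^*W^{(j)}R_g\bigr)=\frac N{j+1}\int g+o(N).
\end{equation}
Let $X=\diag(nP_n)$ and $\Gamma=PL(g)P$. These finite-rank operators commute, and so
$\tr([X,\Psi^{j+1}]\Gamma)=0$. The $(n,m)$ block of $\Psi$ is $\psi_{n-m}P_nP_m$, and that of $VV^*$ is
$P_nP_m$. Hence
\[
2\pi i\,[X,\Psi]=VV^*-P.
\]
Expanding $[X,\Psi^{j+1}]$ by the Leibniz rule, we arrive at
\[
\sum_{l=0}^j\tr\bigl(V^*\Psi^{j-l}\Gamma W^{(l)}\bigr)=(j+1)\tr(\Psi^j\Gamma).
\]
By \eqref{eq:intertwine}, each of the $j+1$ terms on the left is $\tr(V^*W^{(j)}R_g)+o(N)$. By
Proposition~\ref{prop:szego}(b), $\tr(\Psi^j\Gamma)=N\int\psi^j\int g+o(N)$. Since
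$\int\psi^j=1/(j+1)$, we get \eqref{eq:moment}.
\end{proof}

We deduce the filling of gaps for sums of products, since this costs nothing extra. Consider finite
sums of finite products
\begin{equation}\label{eq:sumprod}
B_M=\sum_p\prod_qT_M(a^{(p,q)}),\qquad b=\sum_p\prod_qa^{(p,q)}.
\end{equation}

\begin{proposition}\label{prop:fill}
Let all $a^{(p,q)}\in L^\infty(\bT^k)$ be regulated along lines, and put
$\re B_M=(B_M+B_M^*)/2$. Then $\dist(\la,\spec\re B_{M_\nu})\to0$ for every F{\o}lner net and every
$\la\in\conv\Range(\re b)$.
\end{proposition}

\begin{proof}
Since $T_M(a)^*=T_M(\overline a)$, the matrix $\re B_M$ is again of the form \eqref{eq:sumprod}. So we
may assume that each product in \eqref{eq:sumprod} is accompanied by its adjoint. Then $B_M$ is
Hermitian and $b$ is real. Let $f\ge0$ be a continuous function with $f(\la)>0$ that is supported in
a prescribed neighborhood of $\la$. It suffices to show that $f(B_M)\ne0$ for all large $\nu$. If
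$\la\in\Range(b)$, this follows from Proposition~\ref{prop:szego}(b) and polynomial approximation,
which give $N^{-1}\tr f(B_M)\to\int f\circ b>0$.

Let $\la\notin\Range(b)$. Then $|b-\la|$ is essentially bounded away from zero, and $E=\{b>\la\}$
satisfies $0<|E|<1$. If $1_E$ were essentially constant on almost every circle of every coordinate
direction, it would be invariant under all translations and hence constant. After permuting the
coordinates, we thus find a set $G\subseteq\bT^{k-1}$ of positive measure such that, for $\om\in G$,
the function $1_E(\cdot,\om)$ is not essentially constant, $|b(\cdot,\om)-\la|$ is essentially bounded
away from zero, and all $a^{(p,q)}(\cdot,\om)$ have essential one-sided limits everywhere.

For $\om\in G$, let $h(\om)$ be the largest $s\in[0,2\pi]$ such that $1_E(\cdot,\om)$ is essentially
constant on $(0,s)$. The function $h$ is measurable, because for $s>0$ the inequality $h(\om)\ge s$
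means that the mean value of $1_E(\cdot,\om)$ over $(0,s)$ is $0$ or $1$. The one-sided limits of
$b(\cdot,\om)$ differ from $\la$, so $1_E(\cdot,\om)$ is essentially constant on small one-sided
neighborhoods of every point. Hence $0<h(\om)<2\pi$, and, by the maximality of $h(\om)$, the limits
$b_\pm(\om)$ at this point lie on different sides of $\la$. The function
\[
b(\om;t)=\sum_p\prod_qa^{(p,q)}(\om;t),\qquad0\le t\le1,
\]
is real and continuous in $t$ and goes from $b_-(\om)$ to $b_+(\om)$. It therefore attains the value
$\la$. Theorem~\ref{thm:jump} and polynomial approximation now give
\[
\lim_\nu\int_G\langle f(B_M)e_{\nu,\om},e_{\nu,\om}\rangle\,d\om
=\int_G\int_0^1f(b(\om;t))\,dt\,d\om>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fill}]
The spectra lie in the compact segment $\conv\Range(a)$ and, by Proposition~\ref{prop:fill}, approach
each of its points. So they converge to it in the Hausdorff metric. In particular, there are
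eigenvalues tending to the midpoint of any given gap. As the values of $Q_a$ belong to $\Range(a)$,
the lower bound for $\eps_{M_\nu}(a)$ follows. If there is no gap, then $\eps_{M_\nu}(a)\to0$ by
Propositions~\ref{prop:szego}(c) and~\ref{prop:BBM}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
Take $S$, $\ell_m$, $n_m$ from Proposition~\ref{prop:sign} and $\kappa$, $\si$ from
Proposition~\ref{prop:comb}. Define
\[
a(\ph)=\kappa(2\ph)(\de+|\sin\ph|),\qquad a(\ph+\pi)=-a(\ph)\qquad(-\pi/2<\ph\le\pi/2).
\]
This function is bounded and almost everywhere continuous, hence Riemann integrable. It coincides
with $a^\circ$ outside the $\eta$-neighborhood of $\pm\pi/2$. Both functions have symmetric
distributions, and their moduli agree almost everywhere. This proves (a).

Let $A_m$ be the set \eqref{eq:comb} for $(\ell_m,n_m)$, and put $M_m=2A_m\cup(2A_m+1)$. This set is
a union of at most $2\ell_m+2$ intervals, one of which has at least $2(n_m-2\ell_m-1)$ points. We
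choose $n_m$ so large that
\[
2\ell_m+2\le\min\bigl(\rho(\#M_m),\ \#M_m/m\bigr).
\]
Then $\#(M_m\triangle(M_m+y))\le2|y|\,\#M_m/m$, so $(M_m)$ is a F{\o}lner sequence. Translations of
$M_m$ do not change $T_{M_m}(a)$. If the long interval of each $M_m$ is centered at the origin and the
$n_m$ grow fast enough, then the sets increase and exhaust $\bZ$. For the remaining computation we
use the untranslated sets.

The Fourier coefficients of $a$ with even indices vanish, and
\[
a_{2j-1}=\frac1\pi\int_{-\pi/2}^{\pi/2}a(\ph)e^{i\ph}e^{-2ij\ph}\,d\ph=\si_j ,
\]
the integral being taken with respect to Lebesgue measure. Listing the even indices first, we
therefore have
\[
T_{M_m}(a)=\begin{pmatrix}0&T_{A_m}(\si)\\ T_{A_m}(\si)^*&0\end{pmatrix}.
\]
Let $d=\#A_m$ and $N=2d$, and let $s_1\le\dots\le s_d$ be the singular values of $T_{A_m}(\si)$. The
eigenvalues of $T_{M_m}(a)$ are the numbers $\pm s_j$. By Proposition~\ref{prop:comb} and the bound
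$|\si|\le1+\de$, all $s_j$ lie in $[\de,1+\de]$. This proves (b).

Applying Proposition~\ref{prop:szego}(c) to even test functions, we see that the $s_j$ are
asymptotically distributed as $|a|$. Since $\Range(|a|)=[\de,1+\de]$ and
$Q_{|a|}(p)=\de+\sin(\pi p/2)$, Proposition~\ref{prop:BBM} shows that $s_j=\de+\sin(\pi j/N)+o(1)$
uniformly in $j$. Consequently, uniformly for $1\le j\le d$,
\[
\la_j=-s_{d+1-j}=-\de-\cos\frac{\pi j}N+o(1),\qquad
\la_{d+j}=s_j=\de-\cos\frac{\pi(d+j)}N+o(1).
\]
By \eqref{eq:Qmodel}, this is (c).
\end{proof}

The final estimate in the next proof is the one known from the joint measurement of two unsharp
spin components \cite{Busch}. We reduce the problem to it by translating the symbol and using the
connectedness of $\bT^k$.

\begin{proof}[Proof of Theorem~\ref{thm:width}]
We may assume that $\alpha<\beta$, that $\conv\Range(a)=[0,1]$, and, passing to a subnet, that
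$(\alpha,\beta)$ is free of eigenvalues for all $\nu$. By Proposition~\ref{prop:szego}(c), this
interval does not meet $\Range(a)$. The set $E=\{a\ge\beta\}$ has measure $p\in(0,1)$. Replacing $a$ by
$1-a$ if necessary, we assume that $p\le1/2$.

For $t\in\bT^k$, let $a^t(\tht)=a(\tht+t)$. The matrix $T_M(a^t)$ is obtained from $T_M(a)$ by
conjugation with $\diag(e^{ix\cdot t})$. Hence its spectral projection $\Pi_t$ for $[\beta,1]$ depends
continuously on $t$. Proposition~\ref{prop:szego}(c), with $f=0$ on $[0,\alpha]$ and $f=1$ on
$[\beta,1]$, and Proposition~\ref{prop:szego}(b) give
\[
N^{-1}\tr(\Pi_0\Pi_t)\to|E\cap(E-t)|.
\]
The right-hand side is continuous in $t$, equals $p$ at $t=0$, and has the mean value $p^2\le p/2$. So
it is less than $p/2$ at some point $t_0$. Fix $\nu$ such that
$\tr(\Pi_0\Pi_{t_0})<\frac12\tr\Pi_0$. The least eigenvalue of $\Pi_0\Pi_t\Pi_0$ on the range of $\Pi_0$
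is $1$ for $t=0$ and is less than $1/2$ for $t=t_0$. Hence it equals $1/2$ for some $t$.

Let $u$ be a corresponding unit eigenvector and put $v=(2\Pi_t-I)u$. Then $\|v\|=1$, $\Pi_0u=u$, and
$\Pi_0v=0$. The unit vectors $(u+v)/\sqrt2$ and $(u-v)/\sqrt2$ lie in the range and in the kernel of
$\Pi_t$, respectively. Comparing the values of the quadratic forms on these two pairs of vectors, we
get
\[
\beta-\alpha\le\int\bigl(a-\tfrac12\bigr)(|u|^2-|v|^2),\qquad
\beta-\alpha\le\int\bigl(a^t-\tfrac12\bigr)\,2\re(u\overline v).
\]
Adding these inequalities, we obtain
\[
2(\beta-\alpha)\le\frac12\int\Bigl(\bigl||u|^2-|v|^2\bigr|+2|u||v|\Bigr)
\le\frac{\sqrt2}2\int(|u|^2+|v|^2)=\sqrt2,
\]
which is \eqref{eq:width}. If $\eps_{M_\nu}(a)\to0$, then every compact subinterval of a gap is
eventually free of eigenvalues, and the last assertion follows.
\end{proof}

\section{Applications and examples}\label{sec:appl}

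\subsection*{Singular values of sums of products}

For ordinary Toeplitz matrices, \cite{BBM} gives a sufficient condition for the uniform
approximation of the singular values $s_1(B_M)\le\dots\le s_N(B_M)$ of the matrices
\eqref{eq:sumprod}. For symbols regulated along lines, we obtain a criterion.

\begin{corollary}
Let all $a^{(p,q)}\in L^\infty(\bT^k)$ be regulated along lines, and fix a F{\o}lner net. Then every
point of $\conv\Range(|b|)$ is a limit of singular values of $B_M$, and
\[
\lim_\nu\max_{1\le j\le N}|s_j(B_M)-Q_{|b|}(j/N)|=0
\]
if and only if $\Range(|b|)$ is connected, $s_1(B_M)\to\min\Range(|b|)$, and
$s_N(B_M)\to\max\Range(|b|)$.
\end{corollary}

\begin{proof}
The first assertion is Proposition~\ref{prop:fill} for $B_M^*B_M$. It shows that connectedness is
necessary. The necessity of the other two conditions is seen by taking $j=1$ and $j=N$. Conversely,
assume all three. By Proposition~\ref{prop:szego}(b), applied to the powers of $B_M^*B_M$, the singular
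values are asymptotically distributed as $|b|$. Replacing each of them by the nearest point of
$\Range(|b|)$ changes them uniformly by $o(1)$, and then Proposition~\ref{prop:BBM} applies.
\end{proof}

\subsection*{Unions of boundedly many intervals}

The theorem of Hartman and Wintner \cite{HW} states that, for real $a\in L^\infty(\bT)$, the spectrum
of the Toeplitz operator $T(a)=(a_{x-y})_{x,y\ge0}$ is $\conv\Range(a)$. The classical argument based on
it shows that the function $\rho$ in Theorem~\ref{thm:open} cannot be bounded.

\begin{proposition}\label{prop:few}
Let $a\in L^\infty(\bT)$ be real. Suppose that each $M_m\subset\bZ$ is a union of at most $r$ intervals,
with $r$ fixed, and that $\#M_m\to\infty$. Then the spectra of $T_{M_m}(a)$ converge to
$\conv\Range(a)$ in the Hausdorff metric.
\end{proposition}

\begin{proof}
We may assume that $a$ is not constant. Suppose that some $\la\in\conv\Range(a)$ has distance at least
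$\gamma>0$ from the spectra along a subsequence. Passing to a further subsequence, we may assume that
the number of maximal intervals of $M_m$ is constant and that the length of each of them, and of each
space between two of them, is constant or tends to infinity. Translate $M_m$ so that the leftmost
interval of unbounded length begins at $0$. Then $P_{M_m}\to P_\Omega$ strongly, where $\Omega$ is the
union of $\{0,1,2,\dots\}$ and a finite set. In the limit,
$\|P_\Omega(L(a)-\la)u\|\ge\gamma\|u\|$ for $u\in\ell^2(\Omega)$. So $\la$ is not in the spectrum of the
compression of $L(a)$ to $\ell^2(\Omega)$. But this compression is a finite-rank perturbation of
$T(a)\oplus0$, and $\la$ is in the essential spectrum of $T(a)$, being a non-isolated point of its
spectrum. This is a contradiction.
\end{proof}

\subsection*{Examples}

\begin{example}
Let $E\subset\bT^k$ be a set of finite perimeter with $0<|E|<1$, for instance a small ball. By
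Theorem~\ref{thm:fill}, the eigenvalues of the concentration matrices $T_{M_\nu}(1_E)$ become dense in
$[0,1]$ along every F{\o}lner net. If $E$ is merely measurable with $0<|E|<1$,
Theorem~\ref{thm:width} still shows that every open subinterval of $[0,1]$ longer than $1/\sqrt2$
eventually contains an eigenvalue. So no F{\o}lner net gives uniform convergence for a symbol whose
essential range consists of two points.
\end{example}

\begin{example}
Connectedness fails to be necessary in every dimension. Take $a$ and $M_m$ from
Theorem~\ref{thm:open}, regard $a$ as a function of the first coordinate on $\bT^k$, and use the
F{\o}lner sequence $M_m\times\{-m,\dots,m\}^{k-1}$. This multiplies all multiplicities by
$(2m+1)^{k-1}$. Exactly half of the eigenvalues are still negative, and \eqref{eq:Qmodel} is uniformly
continuous on each of its two pieces. Hence (b) and (c) of Theorem~\ref{thm:open} remain true.
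\end{example}

\begin{example}
In Theorem~\ref{thm:fill}, the F{\o}lner condition cannot be replaced by the requirement that
$P_{M_\nu}\to I$ strongly. Let $S=\sgn\sin\tht$, $\ell\ge2$, and $n=3\ell$. Since $|S_j|\le2/(\pi|j|)$ for
$j\ne0$,
\[
\|(I-P_{[0,n)})L(S)P_{[\ell,2\ell)}\|_2^2\le\ell\sum_{|j|>\ell}\frac4{\pi^2j^2}\le\frac8{\pi^2}<\frac{35}{36}.
\]
As $L(S)$ is unitary, \eqref{eq:rect} holds. Proposition~\ref{prop:comb} thus applies with $\kappa=1$
almost everywhere. As in the proof of Theorem~\ref{thm:open}, it follows that, for $\de\le10^{-5}$ and
$M=2A\cup(2A+1)$, the matrix $T_M(a^\circ)$ has no eigenvalue in the gap $(-\de,\de)$. After centering,
$P_M\to I$ strongly as $\ell\to\infty$. These explicit sections of the Laurent operator with the
piecewise smooth symbol \eqref{eq:model} are therefore free of spectral pollution. The combs now
contain about half of the indices, so \eqref{eq:folner} is violated.
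\end{example}

\begin{thebibliography}{99}

\bibitem{BT}
Bakonyi, M., Timotin, D.:
{\em On an extension problem for polynomials.}
Bull. London Math. Soc. 33, 599--605 (2001).

\bibitem{Barb}
Barbarino, G., Ekstr\"om, S.-E., Garoni, C., Meadon, D., Serra-Capizzano, S., Vassalos, P.:
{\em From asymptotic distribution and vague convergence to uniform convergence, with numerical
applications.} arXiv:2309.03662 (2023).

\bibitem{Bedos}
B\'edos, E.:
{\em On F{\o}lner nets, Szeg\H{o}'s theorem and other eigenvalue distribution theorems.}
Expo. Math. 15, 193--228 (1997).

\bibitem{BGM}
Berkson, E., Gillespie, T.A., Muhly, P.S.:
{\em Abstract spectral decompositions guaranteed by the Hilbert transform.}
Proc. London Math. Soc. (3) 53, 489--517 (1986).

\bibitem{BBGM}
Bogoya, J.M., B\"ottcher, A., Grudsky, S.M., Maximenko, E.A.:
{\em Maximum norm versions of the Szeg\H{o} and Avram--Parter theorems for Toeplitz matrices.}
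J. Approx. Theory 196, 79--100 (2015).

\bibitem{BBM}
Bogoya, J.M., B\"ottcher, A., Maximenko, E.A.:
{\em From convergence in distribution to uniform convergence.}
arXiv:1509.01836 (2015).

\bibitem{BS}
B\"ottcher, A., Silbermann, B.:
{\em Introduction to Large Truncated Toeplitz Matrices.}
Springer-Verlag, New York (1999).

\bibitem{Boulton}
Boulton, L.:
{\em Limiting set of second order spectra.}
Math. Comp. 75, 1367--1382 (2006).

\bibitem{Busch}
Busch, P.:
{\em Unsharp reality and joint measurements for spin observables.}
Phys. Rev. D 33, 2253--2261 (1986).

\bibitem{Cotlar}
Cotlar, M.:
{\em A unified theory of Hilbert transforms and ergodic theorems.}
Rev. Mat. Cuyana 1, 105--167 (1955).

\bibitem{DIK}
Deift, P., Its, A., Krasovsky, I.:
{\em Eigenvalues of Toeplitz matrices in the bulk of the spectrum.}
Bull. Inst. Math. Acad. Sin. (N.S.) 7, 437--461 (2012).

\bibitem{EG}
Evans, L.C., Gariepy, R.F.:
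{\em Measure Theory and Fine Properties of Functions.}
CRC Press, Boca Raton (1992).

\bibitem{HW}
Hartman, P., Wintner, A.:
{\em The spectra of Toeplitz's matrices.}
Amer. J. Math. 76, 867--882 (1954).

\bibitem{KP}
Koppelman, W., Pincus, J.D.:
{\em Spectral representations for finite Hilbert transformations.}
Math. Z. 71, 399--407 (1959).

\bibitem{LW}
Landau, H.J., Widom, H.:
{\em Eigenvalue distribution of time and frequency limiting.}
J. Math. Anal. Appl. 77, 469--481 (1980).

\bibitem{LS}
Levitin, M., Shargorodsky, E.:
{\em Spectral pollution and second-order relative spectra for self-adjoint operators.}
IMA J. Numer. Anal. 24, 393--416 (2004).

\bibitem{Lledo}
Lled\'o, F.:
{\em On spectral approximation, F{\o}lner sequences and crossed products.}
J. Approx. Theory 170, 155--171 (2013).

\bibitem{Ros}
Rosenblum, M.:
{\em A spectral theory for self-adjoint singular integral operators.}
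Amer. J. Math. 88, 314--328 (1966).

\bibitem{Sim}
Simonenko, I.B.:
{\em Szeg\H{o} type limit theorems for multidimensional discrete convolution operators with
continuous symbols.}
Funct. Anal. Appl. 35, 77--78 (2001).

\bibitem{ZW}
Zhu, Z., Wakin, M.B.:
{\em On the asymptotic equivalence of circulant and Toeplitz matrices.}
IEEE Trans. Inform. Theory 63, 2975--2992 (2017).

\end{thebibliography}
\end{document}
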